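# Uniformly Consistent Hilbertian Metrics on Probability Measures and the Littlestone Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask what a Hilbertian metric on probability measures can detect if it has to be estimable from a sample whose size does not depend on the measure. On finitely supported measures, we show that every Hilbertian metric with jointly convex square and parametric rate is controlled by a kernel mean embedding. Without convexity more is possible, and for countable classes of events $\mathcal F$ we determine exactly how much. The distance $\sup_{F\in\mathcal F}|P(F)-Q(F)|$ is controlled by a uniformly consistent Hilbertian metric if and only if $\mathcal F$ has finite Littlestone dimension, that is, if and only if $\mathcal F$ is online learnable. In that case one bounded kernel on $(2v+2)$-tuples, where $v$ is the VC dimension, gives Hölder control at every accuracy. Some classes need tuples of length at least $v$. Among VC classes, the same condition decides whether the distance is uniformly equivalent to a Hilbertian metric. The equivalence can then be made bi-Hölder with universal exponents.

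## 1 Introduction

A Hilbertian metric on probability measures makes kernel methods available for data that are themselves distributions. Since a distribution is usually known only through a sample, one would like such a metric to have two properties:

- It should be close to its empirical version, for a sample size that depends neither on the measure nor on the size of the space.
- It should detect the differences that matter. If these are described by a class $\mathcal F$ of events, then close measures should give nearly the same probability to every event of $\mathcal F$.

The kernels of Hein and Bousquet [11] show the tension between these requirements. Their covariant metrics include the total variation and so detect every event. But they put disjoint measures at maximal distance, and on an infinite space they fail the first requirement. Among their structural kernels of the first type, only the bilinear one, which goes back to Suquet [22], is independent of the dominating measure. This is the kernel mean embedding, which has since become the standard choice [10, 21]. It meets the first requirement. It meets the second only if all events of $\mathcal F$ are half-spaces with a uniform margin in one feature space, a condition known to be very restrictive [2, 14].

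This leaves two questions. What singles out the mean embedding among all Hilbertian metrics, and what can the others detect? For transport distances there is a developed embedding theory, see e.g. [8, 19]. Here we treat distances defined by events.

After fixing notation we show that convexity and the parametric rate single out the mean embedding, in the sense that every Hilbertian metric with these two properties is controlled by one. Then we drop both assumptions. The two requirements above turn out to be compatible exactly when $\mathcal F$ has finite Littlestone dimension [15]. We prove necessity by a Ramsey argument and sufficiency by constructing two structural kernels. The first is a mean embedding of tuples of fixed length. The second gives a metric comparable to the distance of $\mathcal F$ from both sides. Finally we give examples, which show that the length of the tuples is optimal up to a constant factor.

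The closest earlier work concerns privacy. Finite Littlestone dimension characterizes private learning [1, 6] and governs the private generation of synthetic data [5, 9]. These results are about algorithms whose sample size grows with the required accuracy. We use several of their combinatorial ideas and credit them where they occur.

## 2 Hilbertian Metrics versus Mean Embeddings

Let $\mathcal M_+^1(\mathcal X)$ be the set of probability measures on a measurable space $\mathcal X$. We allow a metric to vanish on distinct points. A metric $D$ is *Hilbertian* if $D(P,Q)=\|\Phi(P)-\Phi(Q)\|$ for a map $\Phi$ into a real Hilbert space. Convergent sums and averages of squared Hilbertian metrics are again squared Hilbertian metrics. If $D$ is Hilbertian, then $e^{-D^2}$ is positive definite (pd), see [11]. Hence

$$\tilde D=\big(2-2e^{-D^2}\big)^{1/2}\le\sqrt2\,D\tag{1}$$

is a Hilbertian metric with a feature map of norm one.

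We write $P_N$ for the empirical measure of $N$ independent draws from $P$.

**Definition 2.1** *A metric $D$ is uniformly consistent if $\sup_P\mathbb E\,D(P_N,P)\to0$ as $N\to\infty$, the supremum being over finitely supported $P$. It controls a metric $D'$ if for every $\varepsilon>0$ there is $\delta>0$ such that $D(P,Q)\le\delta$ implies $D'(P,Q)\le\varepsilon$. Two metrics are uniformly equivalent if each controls the other.*

Let $k$ be a measurable pd kernel on $\mathcal X^m$ with $k(z,z)\le1$. Then $K(P,Q)=\iint k\,dP^m\,dQ^m$ is a pd kernel on $\mathcal M_+^1(\mathcal X)$. We call its metric $D_k$ a *mean embedding of order $m$*. Order one gives the maximum mean discrepancy. Comparing measures through their powers was studied, for classes of hypergraphs, in [16].

**Lemma 2.1** *A mean embedding of order $m$ satisfies $\mathbb E\,D_k^2(P_N,P)\le6m^2/N$ for all $P$.*

Proof: $K(P_N,P_N)$ is an average over $2m$ sample indices, and each term with distinct indices has expectation $K(P,P)$. Since $|k|\le1$, we get $|\mathbb EK(P_N,P_N)-K(P,P)|\le2\binom{2m}2/N$. In the same way $|\mathbb EK(P_N,P)-K(P,P)|\le2\binom m2/N$. Expanding $D_k^2$ gives the claim. □

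Throughout, $\mathcal F$ is a non-empty countable class of measurable sets and

$$\Delta_{\mathcal F}(P,Q)=\sup_{F\in\mathcal F}|P(F)-Q(F)|.$$

Countability serves only for measurability. If one restricts to finitely supported measures, all proofs apply to arbitrary classes.

We write $v$ for the VC dimension of $\mathcal F$ and $C$ for absolute constants. If $v<\infty$, then $\mathcal F$ has at most $(N+1)^v$ traces on $N$ points, and

$$\mathbb E\,\Delta_{\mathcal F}(P_N,P)\le C\sqrt{(v+1)/N}\tag{2}$$

for all $P$, see [7].

**Definition 2.2** *The empty set has rank $-1$, and every non-empty $V\subset\mathcal X$ has rank at least $0$. For $r\ge0$, $V$ has rank at least $r+1$ if for some $F\in\mathcal F$ both $V\cap F$ and $V\setminus F$ have rank at least $r$. We put $d=\operatorname{rank}\mathcal X$.*

The rank is monotone under inclusion. If $\operatorname{rank}V\le r$ with $r\ge0$, then for each $F$ at least one of $V\cap F$ and $V\setminus F$ has rank at most $r-1$.

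The *Littlestone dimension* of $\mathcal F$ is defined by the same recursion, with subclasses of $\mathcal F$ being split by points. It is the optimal mistake bound in online learning [15] and is at least $v$. A *threshold sequence* of length $N$ consists of points $x_1,\dots,x_N$ and sets $F_1,\dots,F_N\in\mathcal F$ with $x_i\in F_j\iff i\le j$.

**Theorem 2.1 (Shelah [20], Hodges [12]; see [1])** *The Littlestone dimension of $\mathcal F$ is finite if and only if the lengths of threshold sequences are bounded, and this holds if and only if $d<\infty$.*

Our main result is the following.

**Theorem 2.2** *For a countable class of events $\mathcal F$ the following are equivalent.*

*(a) $\mathcal F$ has finite Littlestone dimension.*

*(b) $\Delta_{\mathcal F}$ is controlled by a uniformly consistent Hilbertian metric.*

*(c) $\Delta_{\mathcal F}$ is controlled by a mean embedding of finite order.*

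*(d) $\mathcal F$ has finite VC dimension, and $\Delta_{\mathcal F}$ is uniformly equivalent to a Hilbertian metric.*

Lemma 2.1 gives (c)⇒(b). If $D$ is as in (d), then $\tilde D$ is bounded and uniformly equivalent to $\Delta_{\mathcal F}$. By (2) it is uniformly consistent, so (d)⇒(b). Section 4 proves (b)⇒(a), and Section 5 proves quantitative forms of (a)⇒(c) and (a)⇒(d). Before that we explain where order one comes from.

## 3 Convex Hilbertian Metrics with Parametric Rate

The squares of the Hellinger, $\chi^2$, Jensen-Shannon and total variation metrics of [11] are jointly convex in $(P,Q)$. So is the square of a mean embedding of order one, which in addition has expectation $O(1/N)$ on the pair $(P_N,P)$. No Hilbertian metric with both properties detects more than these mean embeddings.

**Theorem 3.1** *Let $D$ be a Hilbertian metric on the finitely supported probability measures on a set $\mathcal X$. Suppose that $D^2$ is jointly convex and that $\mathbb E\,D^2(P_N,P)\le1/N$ for all $P$ and $N$. Then there is a pd kernel $k$ on $\mathcal X$ with $k(x,x)\le1$ such that, for all finitely supported $P,Q$,*

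$$D^2(P,Q)\le23\,D_k(P,Q).$$

The proof combines two standard tools of Banach space theory, differentiation and a separation argument. The point is that convexity lets a single derivative control the metric everywhere.

Proof: It suffices to treat finite $\mathcal X$ with at least two points. The general case follows by taking a pointwise cluster point of the kernels obtained for finite subsets.

The case $N=1$, $P=(\delta_x+\delta_y)/2$ of the rate gives $D(\delta_x,\delta_y)\le2$. By convexity $D\le2$ everywhere, and

$$D^2\big(tP+(1-t)R,\;tQ+(1-t)R\big)\le t\,D^2(P,Q)\tag{3}$$

for all $P,Q,R$ and $t\in[0,1]$.

*Differentiability.* Let $u$ be the uniform measure, $h(z)=D^2(u+z,u)$ and $Y=u_N-u$. The function $h$ is convex and $h(0)=0$. So for every weight $w\in[0,1]$ depending on the sample,

$$h(\mathbb E\,wY)\le\mathbb E\,w\,h(Y)\le1/N.$$

The vectors $\mathbb E\,wY$ form a compact convex subset of the space of zero-sum vectors. Its support function is $\xi\mapsto\frac12\mathbb E|\langle\xi,Y\rangle|$. Comparing second and fourth moments shows that this is at least $c|\xi|/\sqrt N$, with $c>0$ depending only on $|\mathcal X|$. The set therefore contains the ball of radius $c/\sqrt N$ about $0$.

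Varying $N$ gives $h(z)\le2|z|^2/c^2$ for $|z|\le c$. If $P\ge tu$ and $z$ is small, then (3) gives $D^2(P+z,P)\le t\,h(z/t)$. Thus the feature map $\Phi$ is locally Lipschitz in the interior of the simplex. By Rademacher's theorem for Hilbert-valued maps [4] it is differentiable at almost every interior point.

*One derivative.* Let $\mu$ be such a point, $L$ the derivative, and

$$k_\mu(x,y)=\langle L(\delta_x-\mu),L(\delta_y-\mu)\rangle.$$

The central limit theorem and Fatou's lemma, applied to $ND^2(\mu_N,\mu)$, give

$$\sum_x\mu(x)k_\mu(x,x)\le1.\tag{4}$$

Let $\sigma=Q-P$ and $0<t<1$. Divide the segment from $t\mu+(1-t)P$ to $t\mu+(1-t)Q$ into $\ell$ equal steps. For large $\ell$, (3) bounds the distance across each step by $\sqrt t\,D\big(\mu,\mu+\frac{1-t}{t\ell}\sigma\big)$. Letting $\ell\to\infty$, the endpoints are at distance at most $\|L\sigma\|/\sqrt t$. Again by (3), they are within $2\sqrt t$ of $P$ and $Q$ respectively. Hence

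$$D(P,Q)\le4\sqrt t+\|L\sigma\|/\sqrt t.$$

If $D(P,Q)>0$, take $\sqrt t=D(P,Q)/8$. This gives $D^2\le16D_{k_\mu}$.

*Removing the dependence on $\mu$.* The set $\mathcal K$ of pd kernels $k$ with $D^4\le256D_k^2$ is convex and contains every $k_\mu$. Suppose that no $k\in\mathcal K$ has $\max_xk(x,x)<2$. By separation there is a probability vector $\lambda$ with $\sum_x\lambda(x)k(x,x)\ge2$ for all $k\in\mathcal K$. Choose a point of differentiability $\mu\ge\frac34\lambda$. Then (4) bounds this sum by $4/3$ for $k=k_\mu$, a contradiction. So some $k\in\mathcal K$ has diagonal below $2$, and $k/2$ is the required kernel since $16\sqrt2\le23$. □

The square cannot be removed. The Hellinger metric on two points satisfies the assumptions, and its value on $\delta_0$ and $(1-s)\delta_0+s\delta_1$ is at least $\sqrt s$.

## 4 Uniformly Consistent Hilbertian Metrics and Thresholds

From now on we assume neither convexity nor a particular rate. The next theorem shows that a uniformly consistent Hilbertian metric cannot detect a long linear order. Its proof is close to Kalton's argument for interlacing graphs [13]. Ramsey's theorem was applied to thresholds in a similar role in [1].

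**Theorem 4.1** *Let $D$ be a uniformly consistent Hilbertian metric and $\varepsilon>0$. Every sufficiently long finite sequence in $\mathcal X$ has a subsequence of even length such that the uniform measures $P,Q$ on its first and second half satisfy $D(P,Q)\le\varepsilon$.*

Proof: By (1) we may assume $\|\Phi\|=1$. Choose $n$ with $\mathbb E\,D(P_n,P)\le\varepsilon/3$ for all finitely supported $P$. For a set $a$ of $n$ indices let $\varphi(a)=\Phi\big(\frac1n\sum_{i\in a}\delta_{x_i}\big)$.

Fix integers $L\ge n^2$ and $M\ge2$, and a number $\alpha>0$. Colour each set of $2n$ indices by recording, for every splitting of its positions into two halves $a,b$, the number $\langle\varphi(a),\varphi(b)\rangle$ rounded to a multiple of $\alpha$. By Ramsey's theorem a long enough sequence has a monochromatic set of $2LM$ indices. Divide this set into $2L$ consecutive blocks of size $M$. Let $P$ and $Q$ be uniform on the first and last $L$ blocks.

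For an increasing $n$-tuple $J$ of blocks, let $\psi(J)$ be the average of $\varphi(a)$ over all $a$ with one index in each block of $J$. With probability at least $1-n^2/(2L)$, $n$ draws from $P$ fall into distinct blocks. Therefore $\Phi(P)$ is within $\varepsilon/3+n^2/L$ of the average of $\psi(J)$ over the tuples in the first half. The same holds for $Q$ and the second half.

Suppose that two increasing tuples $J,J'$ differ only in position $i$, with $J_i<J'_i$. Draw $a$ and $b$ independently, each from the index sets belonging to one of these tuples. They are disjoint with probability at least $1-n/M$. In that case their relative order is determined by the signs $s_l=\operatorname{sign}(b_l-a_l)$, $l\le n$. So their inner product is within $\alpha$ of a number $\kappa(s)$, and $\kappa(s)=\kappa(-s)$ by symmetry of the inner product.

If $a$ and $b$ come from the same tuple, then $s$ is uniform on $\{\pm1\}^n$. If they come from $J$ and $J'$ respectively, then $s$ is uniform subject to $s_i=1$. Since $\kappa$ is even, it has the same mean $\bar\kappa$ in both cases. Thus $\|\psi(J)\|^2$, $\|\psi(J')\|^2$ and $\langle\psi(J),\psi(J')\rangle$ are all within $\alpha+2n/M$ of $\bar\kappa$, and

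$$\|\psi(J)-\psi(J')\|\le2\sqrt{\alpha+2n/M}.$$

A tuple in the first half is turned into any tuple in the second half by $n$ such changes, starting with the last position. Hence

$$D(P,Q)\le2\varepsilon/3+2n^2/L+2n\sqrt{\alpha+2n/M}.$$

This is at most $\varepsilon$ for large $L,M$ and small $\alpha$. □

If the Littlestone dimension is infinite, apply the theorem to a long threshold sequence. The two halves are separated by a set of $\mathcal F$, so $\Delta_{\mathcal F}(P,Q)=1$ while $D(P,Q)$ is arbitrarily small. This proves (b)⇒(a).

## 5 Structural Kernels for Classes of Finite Littlestone Dimension

In this section $d$ and $v$ are finite. We build the structure of $\mathcal F$ into a kernel in two ways.

### 5.1 The Majority Kernel

A *pattern* is a function $t:\mathcal F\to\{0,1\}$. For a finite $A\subset\mathcal F$ we call

$$[t,A]=\{x:1_F(x)=t(F)\text{ for all }F\in A\}$$

a *cell of width $|A|$*. For $j\ge0$ let $Z_j(t)$ be a cell $[t,A]$ of least rank among those with $|A|\le j$. Ties are broken by a fixed enumeration of the finite subsets of $\mathcal F$, which makes the choice measurable in $t$. Note that $Z_0(t)=\mathcal X$.

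Let $n=2v+1$. The *majority pattern* $t_{\mathbf x}$ of $\mathbf x\in\mathcal X^n$ takes the value $1$ on those $F$ that contain at least $v+1$ entries of $\mathbf x$. With the weights $w_j=\frac1{(j+1)(j+2)}$, which sum to one, define on $\mathcal X^n\times\mathcal X$

$$k\big((\mathbf x,x),(\mathbf y,y)\big)=1_{\{t_{\mathbf x}=t_{\mathbf y}\}}\sum_{j\ge0}w_j\,1_{Z_j(t_{\mathbf x})}(x)\,1_{Z_j(t_{\mathbf y})}(y).\tag{5}$$

This is a measurable pd kernel with values in $[0,1]$. Put $\pi_P(t)=P^n\{t_{\mathbf x}=t\}$. Almost surely, two independent patterns can coincide only at a common atom of their laws. Therefore

$$D_k^2(P,Q)=\sum_t\sum_{j\ge0}w_j\Big(\pi_P(t)P(Z_j(t))-\pi_Q(t)Q(Z_j(t))\Big)^2.\tag{6}$$

**Theorem 5.1 (Majority Kernel)** *Let $\mathcal F$ be countable with finite Littlestone dimension. The mean embedding of order $2v+2$ given by (5) satisfies, for all $P,Q\in\mathcal M_+^1(\mathcal X)$,*

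$$\Delta_{\mathcal F}(P,Q)\le C_v\,D_k(P,Q)^\theta,\qquad\theta=\frac1{(2v+3)\,2^d},$$

*where $C_v$ depends only on $v$.*

Describing a pattern by a majority vote is an idea from stability theory [20]. Sets on which every $F$ is nearly constant are the good sets of Malliaris and Shelah [18]. What we add is a descent on the signed measure $P-Q$. It finds a pattern that a fixed number of draws produces exactly, with substantial probability, and whose preassigned cell witnesses the difference of the measures.

We need the following lemma. For a given pattern $t$ write $E_F=\{x:1_F(x)\ne t(F)\}$.

**Lemma 5.1** *There is $\gamma\in(0,1]$, depending only on $v$, with the following property. If a probability measure $\nu$ and a pattern $t$ satisfy $\nu(E_F)\le\gamma$ for all $F$, then $\pi_\nu(t)\ge1/2$.*

Proof: Let $\gamma=1/(2N)$, with $N>v$ chosen below. Let $p$ be the probability that $v+1$ draws from $\nu$ lie in a common set $E_F$.

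Draw $N$ points and fix a set $I$ of $v+1$ indices. If the points with indices in $I$ lie in a common $E_F$, take the first such $F$. With conditional probability at least $1/2$, all other points avoid $E_F$. So $I$ is a trace of the class $\{E_F\}$ with probability at least $p/2$. Each $E_F$ is $F$ or its complement, and counting traces gives

$$\frac p2\binom N{v+1}\le2(N+1)^v.$$

For $N$ large in terms of $v$ this yields $\binom{2v+1}{v+1}p\le1/2$. Finally, $t_{\mathbf x}\ne t$ only if some $v+1$ entries of $\mathbf x$ lie in a common $E_F$. □

We can now prove Theorem 5.1.

Proof: Let $\sigma=P-Q$ and suppose that $|\sigma(F)|\ge\varepsilon>0$ for some $F\in\mathcal F$. Put $c=\gamma/8$, $\varepsilon_d=\varepsilon$ and $\varepsilon_{r-1}=c\,\varepsilon_r^2$.

*Choice of a pattern.* Call $r\in\{-1,\dots,d\}$ *active* if some cell $V$ of rank at most $r$ and width at most $1/\varepsilon_r$ has $|\sigma(V)|\ge\varepsilon_r$. Then $d$ is active and $-1$ is not. Let $r\ge0$ be the least active index and $V$ a corresponding cell. Write $a=\varepsilon_r$ and $b=\varepsilon_{r-1}=\gamma a^2/8$. By minimality,

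$$|\sigma(W)|<b\quad\text{for every cell $W$ of rank at most $r-1$ and width at most $1/b$.}\tag{7}$$

For each $F$ choose $t(F)$ so that $V\cap E_F$ has rank at most $r-1$. For the sets $F$ defining $V$, take the constant value of $1_F$ on $V$. Then $V=[t,A]$ with $|A|\le1/a$.

We will use (7) in the following form. If $|B|+|B'|\le1/b$, and $[t,B]\cap E_F$ has rank at most $r-1$ for every $F\in B'$, then

$$\big|\sigma([t,B])-\sigma([t,B\cup B'])\big|\le|B'|\,b.\tag{8}$$

Indeed, imposing the conditions of $B'$ one at a time removes at most $|B'|$ disjoint cells, and (7) applies to each.

*The pattern is a frequent majority.* Start from $V$. As long as the current cell meets some $E_F$ in $(P+Q)$-mass greater than $\gamma a/2$, remove that intersection. This stops after at most $4/(\gamma a)$ steps, at a cell $V'$ with

$$(P+Q)(V'\cap E_F)\le\gamma a/2\quad\text{for all }F.$$

Since $1/a+4/(\gamma a)\le1/b$, (8) gives $|\sigma(V')|\ge a-4b/(\gamma a)=a/2$. Exchanging $P$ and $Q$ if necessary, we have $P(V')\ge a/2$. Lemma 5.1 applies to $P(\,\cdot\mid V')$, so

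$$\pi_P(t)\ge\tfrac12(a/2)^n.\tag{9}$$

*Its preassigned cell is a witness.* Let $j=\lfloor1/a\rfloor$ and $Z=Z_j(t)=[t,A']$. By definition of $Z_j(t)$, $\operatorname{rank}Z\le\operatorname{rank}V\le r$. Applying (8) with $B=A$ and $B'=A'$ gives

$$|\sigma(V\cap Z)|\ge a-b/a\ge7a/8.$$

The cell $V\cap Z$ has width at most $2/a\le1/b$. By (7) its rank is therefore at least $r$.

For $F\in A$ the set $Z\setminus E_F$ contains $V\cap Z$, and so has rank at least $r$. Consequently $Z\cap E_F$ has rank at most $r-1$. We may thus apply (8) again, now with $B=A'$ and $B'=A$, and obtain

$$|\sigma(Z)|\ge3a/4.\tag{10}$$

*Conclusion.* The terms $(t,0)$ and $(t,j)$ of (6) give

$$|\pi_P(t)-\pi_Q(t)|\le\sqrt2\,D_k,\qquad|\pi_P(t)P(Z)-\pi_Q(t)Q(Z)|\le(j+2)D_k\le\frac3aD_k.$$

Hence $\pi_P(t)|\sigma(Z)|\le5D_k/a$. With (9) and (10) this yields $4D_k\ge(a/2)^{n+2}$. Since $c\,\varepsilon_r=(c\varepsilon)^{2^{d-r}}$, we have $a/2\ge(c\varepsilon)^{2^d}$. Therefore $\varepsilon\le(4D_k)^\theta/c$, which proves the theorem with $C_v=32/\gamma$. □

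### 5.2 The List Kernel

The majority kernel has the parametric rate, but it may distinguish measures that agree on $\mathcal F$. The second construction depends only on the numbers $P(F)$, and its exponents do not depend on the class.

**Theorem 5.2 (List Kernel)** *Let $\mathcal F$ be countable with finite Littlestone dimension. There is a Hilbertian metric $D$ on $\mathcal M_+^1(\mathcal X)$ with*

$$\Delta_{\mathcal F}\le D^2\le C\sqrt{(d+1)(v+1)}\;\Delta_{\mathcal F}^{1/8}.$$

We attach to each measure finite lists of approximations, put the uniform measure on each list, and compare these measures by the total variation. The latter is a squared Hilbertian metric [11].

Let $\mathcal G_q$ be the class of functions $g(F)=\frac1q\sum_{i=1}^q1_F(x_i)$ on $\mathcal F$, where $x_1,\dots,x_q\in\mathcal X$. For $V\subset\mathcal G_q$, a function $s:\mathcal F\to\{0,\frac1q,\dots,1\}$ and a finite $A\subset\mathcal F$, put

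$$V[s,A]=\{g\in V:g=s\text{ on }A\}.$$

We define the rank of $V$ as in Definition 2.2. It is at least $r+1$ if, for some $F$, two different values of $g(F)$ each leave a subset of $V$ of rank at least $r$.

We need two lemmas. The first uses the encoding of a path by its mistakes, as in [3].

**Lemma 5.2** *The rank of $\mathcal G_q$ is at most $C(d+1)q\log\big(2(d+1)q\big)$.*

Proof: Suppose the rank is at least $R$. Then there is a complete binary tree of depth $R$ whose nodes carry sets $F$, whose two outgoing edges carry different values, and each of whose paths is realized by some $(x_1,\dots,x_q)$.

Follow such a path and predict $1_F(x_i)$ at each node as follows. Among the points that agree with $x_i$ on the earlier nodes, choose the side of $F$ of larger rank, with a fixed rule for ties. Every mistake lowers the rank of this set of points, so there are at most $d$ mistakes for each $i$. The positions of the mistakes determine all values $1_F(x_i)$ node by node, and hence the path. Thus $2^R\le(R+1)^{dq}$, which implies the bound. □

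The second lemma is a multi-valued form of the lists obtained from irreducible classes by Ghazi, Golowich, Kumar and Manurangsi [9], see also Lyu [17]. We include a proof of the version we use.

**Lemma 5.3** *Let $R\ge1$ be an integer bounding the rank of $\mathcal G_q$, and let $M=(1+q(R+1)^R)^R$. To each non-empty $V\subset\mathcal G_q$ one can assign a level $r(V)\in\{0,\dots,R\}$ and a non-empty list $L(V)$ of at most $M$ functions such that:*

*(i) for each $s\in L(V)$ and each $F$, some $g\in V$ has $g(F)=s(F)$;*

*(ii) if $V\subset V'$, then $r(V)\le r(V')$, and in case of equality $L(V)\subset L(V')$.*

Proof: For $0\le r\le R+1$ put $K_r=(R+1)^{R+1-r}$ and

$$L_r(V)=\{s:\operatorname{rank}V[s,A]\ge r\text{ whenever }|A|\le K_r\}.$$

Then $V\subset L_0(V)$ and $L_{R+1}(V)=\emptyset$. Let $r=r(V)$ be the largest index with $L_r(V)\ne\emptyset$, and let $L(V)=L_r(V)$. Properties (i) and (ii) are immediate.

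To bound the size of the list we encode each $s\in L(V)$. Start with $W=V$ and repeat the following round while $\operatorname{rank}W>r$.

For each $F$, at most one value of $g(F)$ preserves the rank of $W$. Let $u(F)$ be this value, or $0$ if there is none. Since $u\notin L_{r+1}(V)$, there is a set $A$ with $|A|\le K_{r+1}$ and $\operatorname{rank}V[u,A]\le r$. We choose it depending only on $V$ and $W$. If $s=u$ on $A$, record this and replace $W$ by $W[s,A]$. Otherwise record one $F\in A$ with $s(F)\ne u(F)$, together with $s(F)$, and replace $W$ by $W[s,\{F\}]$.

Each round lowers the rank and has at most $1+qK_1$ outcomes. So there are at most $R$ rounds and at most $M$ possible records. At the end $W=V[s,B]$ has rank at most $r$, where $|B|\le RK_{r+1}\le K_r-1$.

The record determines $B$ and the values of $s$ on $B$. Suppose that $s,s'\in L(V)$ have the same record and differ at $F$. Then $W[s,\{F\}]$ and $W[s',\{F\}]$ both have rank at least $r$. This gives $\operatorname{rank}W\ge r+1$, a contradiction. Hence the encoding is injective. □

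We can now prove Theorem 5.2.

Proof: Fix $0<\varepsilon\le1/2$ and put $\beta=(d+1)(v+1)$. By (2), with $q=\lceil C(v+1)/\varepsilon^2\rceil$ the sets

$$V_\rho(P)=\{g\in\mathcal G_q:\sup_F|g(F)-P(F)|\le\rho\}$$

are non-empty for all $P$ and all $\rho\ge\varepsilon$. Take $R$ from Lemma 5.2 and the lists from Lemma 5.3. Let $U(V)$ be the uniform measure on $L(V)$, and put

$$h(V)=r(V)(1+\log M)+\log|L(V)|.$$

Then $0\le h\le H$, where $H=(R+1)(1+\log M)\le C(\beta/\varepsilon^2)^{7/2}$. Normalize the total variation $\mathrm{TV}$ to take values in $[0,1]$. For $V\subset V'$ we have

$$\mathrm{TV}\big(U(V),U(V')\big)\le h(V')-h(V).\tag{11}$$

Indeed, if the levels differ, the right side is at least $1$. If they agree, the lists are nested and the left side is $1-|L(V)|/|L(V')|\le\log\big(|L(V')|/|L(V)|\big)$.

Define the squared Hilbertian metric

$$T_\varepsilon(P,Q)=\frac1\varepsilon\int_\varepsilon^{2\varepsilon}\mathrm{TV}\big(U(V_\rho(P)),U(V_\rho(Q))\big)\,d\rho.$$

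The integrand is a step function by (ii). Let $\delta=\Delta_{\mathcal F}(P,Q)$. By (i), every member of $L(V_\rho(P))$ is uniformly within $\rho$ of $F\mapsto P(F)$. So if $\delta>4\varepsilon$, the two lists are disjoint and $T_\varepsilon(P,Q)=1$.

For an upper bound note that

$$V_\rho(P)\cup V_\rho(Q)\subset V_{\rho+\delta}(P)\subset V_{\rho+2\delta}(Q).$$

By (11) and the triangle inequality, the integrand is at most

$$h(V_{\rho+\delta}(P))-h(V_\rho(P))+h(V_{\rho+2\delta}(Q))-h(V_\rho(Q)).$$

These are increments of non-decreasing functions of $\rho$ with values in $[0,H]$. Integrating gives

$$T_\varepsilon(P,Q)\le3\delta H/\varepsilon\le C\beta^4\delta/\varepsilon^8.$$

Finally put $D^2=8\sum_{j\ge1}2^{-j}T_{2^{-j}}$. If $\delta>0$, the term with $\delta/8\le2^{-j}<\delta/4$ shows that $D^2\ge\delta$. For the upper bound, split the sum at $2^{-j}=(C\beta^4\delta)^{1/8}$. Use $T_\varepsilon\le1$ below this scale and the last estimate above it. The two geometric series give $D^2\le C\beta^{1/2}\delta^{1/8}$. □

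This completes the proof of Theorem 2.2.

## 6 Examples

We first show that the order in Theorem 5.1 has to grow linearly with the VC dimension.

**Proposition 6.1** *For every $v\ge2$ there is a countable class $\mathcal F$ of VC dimension $v$ and finite Littlestone dimension such that no mean embedding of order less than $v$ controls $\Delta_{\mathcal F}$.*

Proof: Let $\mathcal X$ be the disjoint union of the spaces $\mathbb F_p^{v+1}$ over all primes $p$, and let $\mathcal F$ consist of their hyperplanes through the origin.

A shattered set with at least two points is linearly independent and lies in a hyperplane. Conversely, any $v$ independent vectors are shattered. So the VC dimension is $v$. In a threshold sequence all points lie in one hyperplane, and each point after the first is outside the span of its predecessors. Its length is thus at most $v+1$, and the Littlestone dimension is finite.

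It suffices to consider the order $m=v-1$, since a kernel may ignore some of its arguments. Let $U$ be uniform on $\mathbb F_p^{v+1}$ and $P_H$ uniform on a hyperplane $H$. The density of $P_H^m-U^m$ with respect to $U^m$ is $e_H=p^m1_{H^m}-1$. Distinct hyperplanes meet in codimension two, so the $e_H$ are orthogonal in $L_2(U^m)$, with squared norm $p^m-1$. Bessel's inequality, applied to each coordinate of a feature map of $k$, gives

$$\sum_HD_k^2(P_H,U)\le p^m.$$

There are at least $p^{m+1}$ hyperplanes. So one of them has $D_k^2(P_H,U)\le1/p$, whereas $\Delta_{\mathcal F}(P_H,U)\ge1/2$. Now let $p\to\infty$. □

### 6.1 Interpretation

- For the classes of Proposition 6.1, Theorem 3.1 excludes every Hilbertian metric with convex square and parametric rate. The majority kernel nevertheless controls them at the parametric rate. So convexity cannot be dropped from Theorem 3.1.
- Half-lines, intervals and half-spaces have arbitrarily long threshold sequences. Hence no uniformly consistent Hilbertian metric controls the Kolmogorov-Smirnov distance, however nonlinear its feature map is.
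- Zero sets of polynomials of bounded degree, in a fixed number of variables, have finite Littlestone dimension by the linear independence argument above. Both constructions apply to any countable family of them.
- The VC assumption in Theorem 2.2(d) is needed. The finite subsets of $\mathbb N$ have infinite Littlestone dimension, but their distance is the total variation, whose square root is Hilbertian.

## 7 Conclusion

We determined the countable classes of events that can be controlled by a uniformly consistent Hilbertian metric. They are exactly the online learnable classes. For each of them one bounded kernel on $(2v+2)$-tuples suffices at all accuracies, and the distance of the class is itself bi-Hölder equivalent to a Hilbertian metric. On finitely supported measures, convexity together with the parametric rate leads back to the ordinary mean embedding.

We do not claim that the exponents in Section 5 are optimal, or that the two kernels can be evaluated efficiently for every class. Theorem 4.1 makes no reference to events, so it also limits the classes of real-valued functions that can be controlled. Both constructions, however, rely on exact agreement of patterns. It remains open whether online learnability is also sufficient for real-valued classes.
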